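# Deterministic Rounding Delays Conjugate Gradient: Fixed-Point Arithmetic on Random Dense Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Rounding errors slow the conjugate gradient method (CG) in practice, but the classical theory bounds this delay only from above. We prove a lower bound for a deterministic machine on random inputs. The machine uses fixed-point arithmetic with $L$ fractional bits and rounds to nearest. Only the inner products that define the two CG scalars are accumulated exactly. The input is an $n\times n$ matrix with Haar eigenvectors, small trace and polynomially separated eigenvalues, plus a symmetric Gaussian perturbation of size $2^{-3L/4}$. The right-hand side is nondegenerate and has small energy. For $C\log n\le L\le n^\eta$, where $\eta>0$ is a small absolute constant, we show that the computation is close in total variation to one with fresh Gaussian noise in each matrix–vector product. This holds for $n^\eta$ steps, or until the residual falls below $n^{-\eta}$. We then treat eigenvalues $j^{-p}$ with $1<p\le2$ and a Gaussian solution. For $C_p\log n\le L\le k\le n^{\eta_p}$, the squared energy error after $k$ steps has order $L^{1-p}k^{-2(p-1)/p}$ with probability tending to one. Exact CG on the same stored data achieves $O(k^{-(p+2)(p-1)/p})$, so rounding changes the convergence exponent.

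## 1 Introduction

Problem 2.4 of the Simons workshop collection [1] asks how CG compares with randomized coordinate descent on matrices with Haar eigenvectors and eigenvalues $j^{-p}$. Chen, Liu, He and Dong [2] gave a phase diagram for this comparison in exact arithmetic. Both works leave finite precision open.

Finite precision matters especially for these spectra. Exact CG is fast on them because it finds the large eigenvalues one after another and never returns to them. In computations, rounding errors keep bringing the corresponding components back.

It is hard to prove that this must happen. The usual bounds on rounding errors also allow all errors to vanish, so they cannot imply a delay. One may postulate that the errors are independent random variables, but a machine that rounds to nearest has no source of randomness. Even when the input is random, the same matrix is used at every step, and each new vector depends on all earlier errors.

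We show that, for dense random matrices in fixed-point arithmetic, the noise model can be proved. We then use it to determine the delay.

**Contributions.** All statements concern the arithmetic and the inputs of Section 3, over at most $n^\eta$ steps.

1. The deterministic computation has asymptotically the same law as one with Gaussian noise in the matrix–vector product (Theorem 1).
2. The computed residual polynomial obeys a budget of $O(L)$ bits per step. It can be exponentially large next to only $O(L)$ of the eigenvalues it has found (Theorem 2).
3. For the real, slightly perturbed version of the model of [1, 2], we determine the error up to constants when $1<p\le2$. For $p>2$ we prove a weaker lower bound, which still gives a polynomial slowdown at logarithmic precision (Theorem 3).

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 gives the theorems with proof sketches, and Section 5 lists their limits. The proofs are in Appendices A–D.

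## 2 Related work

**Finite-precision CG.** Building on Paige [3], Greenbaum [4] showed that perturbed CG behaves like exact CG for a larger matrix with eigenvalues in tiny intervals around the original ones. Chen [5] recently gave a short proof by a dilation related to Paige's augmentation [6]. We use that construction for our upper bound. Experiments show that such clusters predict the observed delay [7, 8]. Musco, Musco and Sidford [9] proved lower bounds for polynomials that are small on the intervals, and asked whether the algorithm itself is equally slow. Sinha [10] gives exact rounding examples and sufficient precisions. Chen and Trogdon [11] prove stability for regular spectral distributions. The exact-arithmetic rate for discrete power laws is due to Velikanov and Yarotsky [12]. We know of no earlier theorem that determines the delay caused by deterministic rounding for typical matrices with a given spectrum.

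**Statistical models of rounding.** Probabilistic error analysis usually assumes independence [13]. Quantization theory proves asymptotic independence for a fixed family of roundings as the grid is refined [14, 15]. Our setting differs because a matrix entry with $O(L)$ bits is multiplied by far more than $L$ adaptively chosen numbers. Its rounding errors therefore cannot be jointly independent.

**Borrowed techniques.** We use Lindeberg's replacement method, the extraction of a Bernoulli part from a lattice sum [16], Sheppard's corrections, the three-shear lattice rotation, and a determinant argument of Karlin–McGregor type [17]. The counting argument behind Theorem 2 follows the idea of the data-rate theorem in control [18].

## 3 Framework

### 3.1 Random inputs

Fix $K\ge1$ and put $N=n^\eta$ and $u=2^{-L}$. Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ and $\hat b\in\mathbb R^n$ be deterministic. With $\lambda_{n+1}=0$, assume

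$$
\begin{gathered}
\lambda_1\le1,\qquad \lambda_j-\lambda_{j+1}\ge n^{-K},\qquad |\hat b_j|\ge n^{-K}\quad(1\le j\le n),\\
\operatorname{tr}\Lambda\le N,\qquad \hat b^T\Lambda^{-1}\hat b\le N,\qquad C_K\log n\le L\le N .
\end{gathered}\tag{H}
$$

Let $U$ be Haar orthogonal, with columns $U_j$. Let $G$ be an independent symmetric Gaussian matrix with variance $1$ off the diagonal and $2$ on it. Set

$$A=U\Lambda U^T,\qquad b=U\hat b,\qquad Z=A+u^{3/4}G .$$

The matrix $Z$ also has Haar eigenvectors. Its eigenvalues differ from the $\lambda_j$ by much less than their gaps.

### 3.2 The machine run

Write $[x]$ for the multiple of $u$ nearest to $x$, taken entrywise with any fixed tie rule. There is no overflow. The machine stores the symmetric matrix $[Z]$ and starts from $x_0=0$ and $r_0=d_0=[b]$. It then performs the Hestenes–Stiefel steps

$$q_{t,i}=\sum_{l=1}^n\bigl[\,[Z_{il}]\,d_{t,l}\bigr],\tag{1}$$

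$$
\begin{aligned}
a_t&=\Bigl[\frac{r_t^Tr_t}{d_t^Tq_t}\Bigr],& x_{t+1}&=x_t+[a_td_t],& r_{t+1}&=r_t-[a_tq_t],\\
c_t&=\Bigl[\frac{r_{t+1}^Tr_{t+1}}{r_t^Tr_t}\Bigr],& d_{t+1}&=r_{t+1}+[c_td_t].
\end{aligned}\tag{2}
$$

A quotient with zero denominator is set to zero. We follow the run up to the first index $k_*$ at which $\|r_{k_*}\|<1/N$ or $k_*=\lfloor N\rfloor$. The *transcript* is $(q_0,\dots,q_{k_*-1})$. Together with $b$, it determines all computed quantities.

The computed scalars define polynomials by $R_0=\Pi_0=1$ and

$$
\begin{pmatrix}R_{t+1}(x)\\ \Pi_{t+1}(x)\end{pmatrix}=M_t(x)\begin{pmatrix}R_t(x)\\ \Pi_t(x)\end{pmatrix},\qquad M_t(x)=\begin{pmatrix}1&-a_tx\\1&c_t-a_tx\end{pmatrix}.
$$

### 3.3 The Gaussian run

The Gaussian run keeps (2), including its roundings. It replaces (1) by

$$q_t=[Zd_t+u\sigma g_t],\qquad \sigma^2=n/12,\tag{3}$$

where the $g_t$ are independent standard Gaussian vectors.

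## 4 Problems and resolutions

### 4.1 Overview

| Problem | Resolution | Details |
|---|---|---|
| Does deterministic rounding act as noise? | total variation equivalence | Appendices A–C |
| How much does it delay CG? | deflation budget; sharp rate for $1<p\le2$ | Appendix D |

### 4.2 Problem I: rounding versus noise

**Background.** If the $n$ errors in each sum (1) were independent and uniform, their total would be nearly Gaussian with variance $u^2n/12$. The question is whether CG, which feeds these errors back into the same matrix, can detect that they are not independent.

**Theorem 1 (Gaussian law for deterministic rounding).** *There is an absolute constant $\eta>0$, and for each $K$ a constant $C_K$, with the following property. Under (H), the joint laws of $U$ and the transcript in the machine run and in the Gaussian run differ by $o(1)$ in total variation as $n\to\infty$. The bound is uniform in $\Lambda$, $\hat b$ and $L$.*

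The perturbation $G$ is averaged out in this statement. That is necessary, since the machine run is a function of $(U,G)$.

#### 4.2.1 Proof sketch

We first find a small amount of truly independent noise. A low-order change to one matrix entry usually alters none of the rounded products in the whole run. Sometimes it alters exactly one. Entries of the second kind add an independent binomial variable to each output.

This noise makes the likelihood of a transcript nearly a low-degree polynomial in the errors of any small block of the matrix. Those errors have the low moments of independent errors, provided the coordinates of the $d_t$ satisfy no short integer relation. We can therefore replace the blocks one at a time.

It remains to exclude such relations in the Gaussian run. A slight rotation of two coordinates destroys a relation, but changes neither the scalars nor, by much, the likelihood.

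### 4.3 Problem II: the delay

**Background.** Exact CG may use a polynomial that vanishes at an eigenvalue and is exponentially large next to it. To measure this, put $\varrho=u^{1/4}$. If $R_k$ has zeros $\theta_1,\dots,\theta_k$, define

$$R_k^\sharp(\lambda)=\prod_{i=1}^k\frac{\max(|\lambda-\theta_i|,\varrho)}{|\theta_i|},\qquad \mathcal D_k=\{j:\ |\lambda_j-\theta_i|\le\varrho\text{ for some }i\}.$$

Thus $R_k^\sharp(\lambda)$ is the geometric mean of $|R_k|$ on the circle of radius $\varrho$ about $\lambda$. The set $\mathcal D_k$ indexes the eigenvalues that CG has found.

**Theorem 2 (Deflation budget).** *Under (H), with $\eta$ and $C_K$ as in Theorem 1, the machine run satisfies, with probability $1-o(1)$,*

$$\sum_{j\in\mathcal D_k}\log^+R_k^\sharp(\lambda_j)\le CkL\qquad\text{for all }1\le k\le k_*,$$

*where $C$ is absolute.*

**Theorem 3 (Power-law spectra).** *Fix $p>1$. Let $\lambda_j=j^{-p}$ and $b=Az$, where $z$ is a standard Gaussian vector independent of $U$ and $G$. There are constants $\eta_p,C_p>0$ such that the following holds with probability $1-o(1)$ when $C_p\log n\le L\le n^{\eta_p}$. For all $L\le k\le n^{\eta_p}$, the machine run satisfies*

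$$C_p^{-1}\bigl(Lk^{\max(2/p,\,1)}\bigr)^{1-p}\ \le\ \|x_k-z\|_A^2\ \le\ C_p\bigl(Lk^{2/p}\bigr)^{1-p},$$

*while exact CG applied to the stored data $([Z],[b])$ satisfies*

$$\|x_k^{\rm exact}-z\|_A^2\le C_p\bigl(k^{1+2/p}\bigr)^{1-p}.$$

The two machine bounds match for $1<p\le2$. At $p=2$ the squared error has order $1/(Lk)$ on the machine and is $O(1/k^2)$ in exact arithmetic. Since both algorithms receive the same data, neither the perturbation nor the storage of the matrix accounts for the gap.

#### 4.3.1 Proof sketch

There are only $2^{O(kL)}$ possible sequences of scalars. Fix one. In the Gaussian run, each leading eigendirection then follows a noisy linear recurrence. The remaining deterministic errors shift the standardized noise by a vector of bounded norm per step. Each time a recurrence amplifies by $u^{-2}$, the probability that it stays bounded drops by a power of $u$. The computed vectors do stay bounded, so a union bound allows only $O(k)$ such episodes. This gives Theorem 2.

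For the lower bound in Theorem 3, we average $\log R_k^\sharp(\lambda_j)$ against an explicit distribution on the indices and apply Jensen's inequality. The upper bound follows from Greenbaum's principle, with a polynomial that deflates a number of eigenvalues proportional to $L$.

## 5 Discussion

The two rates in Theorem 3 differ only in that $L$ replaces one factor of $k$. In $k$ steps exact CG removes about $k$ large eigenvalues, and the machine removes about $L$.

The results have several limits.

- They concern fixed-point arithmetic with the products in (1) rounded separately. We do not treat floating-point summation or sparse matrices.
- Exact accumulation of the inner products in (2) is used in Appendix B.
- The exponent $\eta$ is small and $C_K$ is large, so the theorems say nothing numerical about practical sizes.
- For $p>2$ our two bounds do not match, and Theorem 3 does not cover $p\le1$.

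## References

[1] N. Amsel et al., Linear systems and eigenvalue problems: open questions from a Simons workshop, arXiv:2602.05394.

[2] L. Chen, Z. Liu, W. He, B. Dong, Iteris: agentic research loops for computational mathematics, arXiv:2606.02484.

[3] C. C. Paige, Accuracy and effectiveness of the Lanczos algorithm for the symmetric eigenproblem, *Linear Algebra Appl.* 34 (1980).

[4] A. Greenbaum, Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences, *Linear Algebra Appl.* 113 (1989).

[5] T. Chen, A simple stability analysis of the Lanczos algorithm in finite precision arithmetic, arXiv:2608.21268.

[6] C. C. Paige, An augmented stability result for the Lanczos Hermitian matrix tridiagonalization process, *SIAM J. Matrix Anal. Appl.* 31 (2010).

[7] A. Greenbaum, Z. Strakoš, Predicting the behavior of finite precision Lanczos and conjugate gradient computations, *SIAM J. Matrix Anal. Appl.* 13 (1992).

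[8] E. Carson, J. Liesen, Z. Strakoš, Towards understanding CG and GMRES through examples, arXiv:2211.00953.

[9] C. Musco, C. Musco, A. Sidford, Stability of the Lanczos method for matrix function approximation, arXiv:1708.07788.

[10] M. Sinha, Finite-precision symmetric Krylov methods: exact rounding examples, block Paige identities, and a variable-block Lanczos model, arXiv:2609.08066.

[11] T. Chen, T. Trogdon, Stability of the Lanczos algorithm on matrices with regular spectral distributions, arXiv:2302.14842.

[12] M. Velikanov, D. Yarotsky, Tight convergence rate bounds for optimization under power law spectral conditions, arXiv:2202.00992.

[13] N. J. Higham, T. Mary, A new approach to probabilistic rounding error analysis, *SIAM J. Sci. Comput.* 41 (2019).

[14] A. Sripad, D. Snyder, A necessary and sufficient condition for quantization errors to be uniform and white, *IEEE Trans. Acoust. Speech Signal Process.* 25 (1977).

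[15] D. Jimenez, L. Wang, Y. Wang, White noise hypothesis for uniform quantization errors, *SIAM J. Math. Anal.* 38 (2007).

[16] D. McDonald, On local limit theorem for integer-valued random variables, *Theory Probab. Appl.* 24 (1979).

[17] S. Karlin, J. McGregor, Coincidence probabilities, *Pacific J. Math.* 9 (1959).

[18] S. Tatikonda, S. Mitter, Control under communication constraints, *IEEE Trans. Automat. Control* 49 (2004).

[19] V. V. Petrov, *Sums of Independent Random Variables*, Springer, 1975, Chapter VII.

## Appendix A. Deterministic estimates

We write $X\lesssim Y$ if $|X|\le N^CY$ with $C$ absolute. The constant $\eta$ is chosen so that each of the finitely many such factors is at most $n^{0.001}$. The symbol $O(\delta)$ denotes a quantity of norm at most $n^Cu^{3/4}$, with $C$ depending only on $K$. The constant $C_K$ is chosen last. Hence each fixed power of $u$ below is smaller than each fixed power of $1/n$ that occurs. We always take $n$ large.

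With probability $1-o(1)$ we have $\|G\|\le n$ and $\|g_t\|_\infty\le\log n$ for all $t\le N$. Both runs then satisfy $q_t=Ad_t+O(\delta)(1+\|d_t\|)$. This appendix uses nothing else about $q_t$.

### A.1 Local identities

Put $\gamma_t=c_0\cdots c_{t-1}$.

**Lemma 4.** *For $t<k_*$, the numbers $\|r_t\|$, $\|d_t\|$, $d_t^TAd_t$, $\gamma_t$, $a_t$ and their reciprocals are $\lesssim1$, and $a_t\ge1/2$. Up to errors $O(\delta)$,*

$$d_t^Tr_t=\|r_t\|^2,\qquad r_t^Tr_{t+1}=0,\qquad r_{t+1}=b-Ax_{t+1},$$

$$\|r_{t+1}\|^2_{A^{-1}}=\|r_t\|^2_{A^{-1}}-a_t\|r_t\|^2 .$$

*Proof.* Assume inductively that $\|r_\tau\|_{A^{-1}}^2\le2N$ and $d_\tau^Tr_\tau\ge\|r_\tau\|^2/2$ for $\tau\le t$. Then $N^{-2}\le\|r_\tau\|^2\le2N$, and

$$\gamma_t=\|r_t\|^2/\|r_0\|^2+O(\delta),\qquad d_t/\gamma_t=\sum_{\tau\le t}r_\tau/\gamma_\tau+O(\delta).$$

Cauchy–Schwarz gives $(d_t^Tr_t)^2\le2N\,d_t^TAd_t$. The size bounds follow, and so do

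$$a_t=\|r_t\|^2/d_t^TAd_t+O(\delta),\qquad r_{t+1}=r_t-a_tAd_t+O(\delta).$$

Put $\phi_t=d_t^Tr_t-\|r_t\|^2$ and $\zeta_t=r_t^Tr_{t+1}/a_t$. Substituting the updates gives

$$\phi_{t+1}=c_t\phi_t+O(\delta),\qquad d_{t-1}^TAd_t=\zeta_{t-1}+O(\delta),\qquad \zeta_t=c_{t-1}\zeta_{t-1}+O(\delta).$$

The constants in these one-step errors do not depend on $t$. Also $\phi_0=0$ and $\zeta_0=O(\delta)$. Dividing by $\gamma_t$ and summing shows that $\phi_t$ and $\zeta_t$ are $O(\delta)$. Expanding $\|r_{t+1}\|^2_{A^{-1}}$ now gives the energy identity, which closes the induction.

The formula for $b-Ax_{t+1}$ follows by summing the update errors. Finally, $r_t=d_t-c_{t-1}d_{t-1}+O(\delta)$ gives $\|r_t\|^2\ge r_t^TAr_t\ge d_t^TAd_t-O(\delta)$, so $a_t\ge1/2$. ∎

Fix $1\le k\le k_*$ and put $v_t=(-1)^tr_t/\|r_t\|$. If $r_k=0$, let $v_k$ be any unit vector. Let $T$ be the $k\times k$ symmetric tridiagonal matrix, indexed from $0$, with

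$$T_{tt}=\frac1{a_t}+\frac{c_{t-1}}{a_{t-1}},\qquad T_{t-1,t}=\beta_t=\frac{\sqrt{c_{t-1}}}{a_{t-1}},$$

where $T_{00}=1/a_0$. Set $\beta_k=\|r_k\|/(a_{k-1}\|r_{k-1}\|)$. Eliminating $d_t$ from the updates gives

$$A(v_0,\dots,v_{k-1})=(v_0,\dots,v_{k-1})T+\beta_kv_ke_{k-1}^T+O(\delta).\tag{A.1}$$

The $LDL^T$ factorization of $T$ has pivots $1/a_t$ and multipliers $\sqrt{c_t}$. Hence $T$ is positive definite and $(T^{-1})_{00}=\sum_{t<k}a_t\gamma_t$. Comparing three-term recurrences gives $R_k(x)=\det(T-x)/\det T$. In particular, the zeros of $R_k$ are positive.

**Lemma 5.** *If $j\notin\mathcal D_k$, then $U_j^Tr_k=(1+o(1))R_k(\lambda_j)\hat b_j$.*

*Proof.* Multiply (A.1) by $U_j^T$ on the left and by $(\lambda_j-T)^{-1}e_0$ on the right. The corner entry of the resolvent is $\beta_1\cdots\beta_{k-1}/\det(\lambda_j-T)$. Therefore

$$U_j^Tr_0=(1+O(\delta))\,U_j^Tr_k/R_k(\lambda_j)+O(\delta)/\varrho .$$

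Now use $|\hat b_j|\ge n^{-K}$. ∎

### A.2 The upper-bound principle

The next lemma is Greenbaum's principle [4]. We prove it by the dilation of [5] so that it covers our arithmetic.

**Lemma 6.** *For every real polynomial $P$ of degree at most $k$ with $P(0)=1$,*

$$\|r_k\|^2_{A^{-1}}\le2\sum_j\frac{\hat b_j^2}{\lambda_j}\max_{|x-\lambda_j|\le u^{0.7}}P(x)^2+O(\delta).$$

*Proof.* Let $V=(v_0,\dots,v_k)$. Border $T$ with $\beta_k$ and a zero diagonal entry to get a symmetric tridiagonal matrix $\bar T$ of order $k+1$. Let $J$ project onto the first $k$ coordinates, and write $X\approx Y$ if $(X-Y)J=O(\delta)$. Then $AV\approx V\bar T$.

Write $V^TV=I+W+W^T$ with $W$ strictly upper triangular. The matrix $\bar TW-W\bar T$ is upper triangular. Its diagonal is $O(\delta)$ because $\beta_{t+1}v_t^Tv_{t+1}=O(\delta)$. Above the diagonal it agrees with $\bar TV^TV-V^TV\bar T$, whose leading $k\times k$ block is $O(\delta)$. Thus $\bar TW\approx W\bar T$.

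Put $S=W(I+W)^{-1}$ and $B=V(I+W)^{-1}$. Then $B^TB+S^TS=I$, so $\|S\|\le1$ and $(I+W)^{-1}=I-S$ has norm at most $2$. Upper triangular matrices preserve the range of $J$. It follows that $\bar TS\approx S\bar T$, and then that $ABS^i\approx BS^i\bar T$ for $0\le i\le k$.

Stack $B,BS,\dots,BS^k$ vertically to form $Q$. Since $S^{k+1}=0$, we have $Q^TQ=I$. The first column of $Q$ is $w=(v_0,0,\dots,0)$. The matrix $\Delta=(Q\bar T-(I\otimes A)Q)J$ is $O(\delta)$, and $JQ^T\Delta$ is symmetric. Hence

$$\hat A=I\otimes A+\Delta Q^T+Q\Delta^T-QJQ^T\Delta Q^T$$

is symmetric and satisfies $\hat AQJ=Q\bar TJ$. So exact Lanczos on $(\hat A,w)$ produces $T$. The optimality of exact CG gives

$$w^T\hat A^{-1}w-(T^{-1})_{00}\le w^TP(\hat A)^2\hat A^{-1}w .$$

By Lemma 4, the left side times $\|r_0\|^2$ equals $\|r_k\|^2_{A^{-1}}+O(\delta)$. The eigenvalues of $\hat A$ lie within $O(\delta)$ of the $\lambda_j$. By the gap assumption, the spectral mass of $\|r_0\|w$ near $\lambda_j$ is $\hat b_j^2+O(\delta)$. ∎

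### A.3 Geometry of the search directions

Products of consecutive matrices $M_t(0)$ have norm $\lesssim1$, and $-R_k'(0)=\sum_{t<k}a_t\Pi_t(0)\lesssim1$. We may therefore fix $\lambda_*=N^{-C}$ so that the zeros of each $R_k$ satisfy $\sum_i1/\theta_i\le1/(2\lambda_*)$, and so that the following hold for $0\le\lambda\le\lambda_*$:

- products of consecutive $M_t(\lambda)$ have norm $\lesssim1$;
- $R_t(\lambda)\ge1/2$ and $\Pi_t(\lambda)\ge1/2$.

Summing the propagated errors gives

$$U_j^Tr_t=R_t(\lambda_j)\hat b_j+O(\delta),\qquad U_j^Td_t=\Pi_t(\lambda_j)\hat b_j+O(\delta)\qquad(\lambda_j\le\lambda_*).\tag{A.2}$$

Let $\mathcal W$ be the span of the $U_j$ with $\lambda_j>\lambda_*$ and the vectors $A^ib$ with $0\le i\le N$. By (A.2), the vectors $r_t$, $d_t$ and $q_t$ lie within $O(\delta)$ of $\mathcal W$. The trace assumption gives $\dim\mathcal W\lesssim1$. Moreover, $\mathcal W$ is the image under $U$ of a fixed subspace.

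Put $m=\lfloor n^{0.1}\rfloor$ and partition the coordinates into groups $I_1,I_2,\dots$ of size $m$ or $m+1$. Represent $\mathcal W$ as the range of a Gaussian matrix. The standard bounds on its row norms and on the singular values of its submatrices show that, with probability $1-o(1)$,

$$\|x\|_\infty\lesssim n^{-1/2}\|x\|,\qquad \|x_I\|^2\ge\frac m{2n}\|x\|^2\qquad\text{for all }x\in\mathcal W\text{ and all groups }I.\tag{A.3}$$

From now on $\kappa=10^4$ and $H=n^{300\kappa}$.

**Lemma 7.** *If $h$ has at most $\kappa$ nonzero entries, then $\|\sum_{t<k_*}h_td_t\|\ge n^{-C}\|h\|$, where $C$ depends only on $K$.*

*Proof.* The $\kappa$ smallest eigenvalues are at most $2N/n\le\lambda_*$. Take $\mu_1>\dots>\mu_s$ among them, and take times $t_1<\dots<t_s$. By (A.2), it suffices to show that $\det(\Pi_{t_a}(\mu_b))\ge n^{-C_s}$. We use induction on $s$. The case $s=1$ is clear.

The recurrence $\Pi_{t+1}=(1+c_t-a_tx)\Pi_t-c_{t-1}\Pi_{t-1}$ has a Christoffel–Darboux identity. For $f_b(t)=\Pi_t(\mu_b)/\Pi_t(\mu_1)$ it reads

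$$f_b(t+1)-f_b(t)=(\mu_1-\mu_b)\,w_t\sum_{\tau\le t}w'_\tau f_b(\tau),$$

where $w_t=\gamma_t/(\Pi_t\Pi_{t+1})(\mu_1)$ and $w'_\tau=a_\tau\Pi_\tau(\mu_1)^2/\gamma_\tau$. Both weights are $\gtrsim1$.

The first column of $(f_b(t_a))$ consists of ones. Subtract consecutive rows, expand by multilinearity, and subtract consecutive rows again. This gives

$$\det(f_b(t_a))=\prod_{b\ge2}(\mu_1-\mu_b)\sum\ \prod_{a<s}w_{\tau_a}w'_{\nu_a}\cdot\det\bigl(f_b(\nu_a)\bigr)_{a<s,\ b\ge2}.$$

The sum runs over $t_a\le\tau_a<t_{a+1}$ and $\tau_{a-1}<\nu_a\le\tau_a$, with $\tau_0=-1$. It is nonempty, and by induction every term is at least a fixed power of $1/n$. ∎

## Appendix B. The Gaussian run has no short relations

Call $d_0,\dots,d_t$ *admissible* if they satisfy two conditions.

- **(Q1)** Each $\|d_\tau\|$ obeys the bounds of Lemma 4, and $\operatorname{dist}(d_\tau,\mathcal W)\le u^{0.7}$.
- **(Q2)** For all $i\ne l$, the number $\sum_\tau(h_\tau d_{\tau,l}+h'_\tau d_{\tau,i})$ is at distance at least $u^{1/8}$ from $\mathbb Z$. Here $(h,h')$ is any nonzero integer vector with at most $\kappa$ nonzero entries, each of modulus at most $H$.

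**Proposition 8.** *With probability $1-o(1)$, the directions $d_0,\dots,d_{k_*-1}$ of the Gaussian run are admissible.*

Condition (Q1) was proved in Appendix A. For (Q2) we first show that the rounding of the scalars is not delicate. Write $\lfloor x\rceil$ for the integer nearest to $x$.

**Lemma 9.** *With probability $1-o(1)$, for every $t$ with $t+1<k_*$, both quotients in (2) are at distance at least $n^{-0.3}u$ from $u(\mathbb Z+\frac12)$.*

*Proof.* Condition on the input and on the past before step $t$, and drop the index $t$. Put $\bar r=r-(\|r\|^2/d^TZd)Zd$, so that $r_{t+1}=\bar r+O(\delta)$. By Appendix A we may assume that $d$ and $\bar r$ have norms $\gtrsim1$, have entries $\lesssim n^{-1/2}$, and satisfy $d^T\bar r=O(\delta)$.

The integers $y_i=q_i/u$ are independent. For a fixed $a$ with $1/2\le a\lesssim1$, put

$$Y_1=\sum_id_iy_i,\qquad Y_2=\sum_i\bar r_i\lfloor ay_i\rceil .$$

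We bound the characteristic function of $Y$ at $|\xi|\le n^{0.3}$. The vector $w=\xi_1d+a\xi_2\bar r$ has norm $\gtrsim|\xi|$ and entries $\lesssim|\xi|n^{-1/2}$. So $\gtrsim n$ of its entries have modulus $\gtrsim|\xi|n^{-1/2}$.

For such an index, the $i$th term of $\xi^TY$ is $w_iy_i$ plus an error $\lesssim|\xi|n^{-1/2}$. This error is $o(\min(\sigma|w_i|,1))$, and $|w_i|=o(1)$. Since $y_i$ is a rounded Gaussian of standard deviation $\sigma$, the corresponding factor has modulus at most $1-c\min(\sigma|w_i|,1)^2$. Thus

$$|\mathbb Ee^{\mathrm i\xi^TY}|\le\exp\bigl(-N^{-C}n\min(|\xi|^2,1)\bigr).$$

Esseen's inequality bounds the probability of a square of side $\epsilon$ by $C\epsilon^2\int_{|\xi|\le1/\epsilon}|\mathbb Ee^{\mathrm i\xi^TY}|\,d\xi$. For $\epsilon=n^{-0.3}$ this is $\lesssim\epsilon^2/n$.

The first quotient equals $\|r\|^2/(uY_1)$. When $a_t=a$, the second equals

$$\bigl(2\bar r^Tr-\|\bar r\|^2-2uY_2\bigr)/\|r\|^2+O(\delta)^2 .$$

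Outside an event of probability $n^{-1}$, we have $d^Tg_t\lesssim1$ and $\bar r^Tg_t\lesssim1$. Then $Y$ lies in a fixed square of side $\lesssim\sqrt n$, and $a_t$ takes one of $\lesssim\sqrt n$ values. Each value confines $Y_1$ to an interval of length $\lesssim1$.

For a given value, the part of the large square where the lemma fails is covered by $\epsilon$-squares of total area $\lesssim\epsilon\sqrt n$. Summing over values, the failure probability at step $t$ is $\lesssim\epsilon$. Now sum over $t$. ∎

*Proof of Proposition 8.* Let $\mathcal E$ be the event that Appendix A applies, that (A.3) and Lemma 9 hold, and that $\|Zg_\tau\|_\infty\le\log n$ for all $\tau\le N$. It has probability $1-o(1)$.

Suppose (Q2) fails on $\mathcal E$ at a time $t<k_*$. By symmetry, assume $h\ne0$. By Lemma 7 and (A.3), some $l'\notin\{i,l\}$ satisfies

$$\operatorname{dist}(F,\mathbb Z)<u^{1/8},\qquad |F_*|\ge n^{-C},\tag{B.1}$$

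where $F=\sum_\tau(h_\tau d_{\tau,l}+h'_\tau d_{\tau,i})$ and $F_*=\sum_\tau h_\tau d_{\tau,l'}$. There are at most $n^C$ choices of $(t,i,l,l',h,h')$. Fix one, and let $\mathcal B$ be the event that $\mathcal E$, $t<k_*$ and (B.1) all hold.

Describe the first $t$ steps, without the stopping rule, by $U$, $G$ and the vectors $\zeta_\tau=Zd_\tau/u+\sigma g_\tau$ for $\tau<t$. Let $O$ rotate the coordinates $(l,l')$ through a small angle $\theta$. Write $O$ as a product of three shears and round each shear. This gives a bijection $\Psi$ of $\mathbb Z^n$ that changes only these two coordinates and satisfies $\|\Psi y-Oy\|\le C$. Consider the injective map

$$U'=OU,\qquad G'=OGO^T,\qquad \zeta'_\tau=\Psi\lfloor\zeta_\tau\rceil+\zeta_\tau-\lfloor\zeta_\tau\rceil .$$

It preserves the law of $(U,G)$ and Lebesgue measure in the $\zeta_\tau$.

On $\mathcal B$, the primed run has the same scalars as the original. Indeed, while the scalars agree, the differences $r'_\tau-Or_\tau$, $d'_\tau-Od_\tau$ and $q'_\tau-Oq_\tau$ are supported on $\{l,l'\}$ and are $\lesssim u$. The entries of $r_\tau$, $d_\tau$ and $q_\tau$ are $\lesssim n^{-1/2}$. So the next quotient changes by $\lesssim un^{-1/2}$, and by Lemma 9 it rounds to the same value.

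Consequently $g'_\tau=O(g_\tau+(w+Zw')/\sigma)$, where $w,w'\lesssim1$ are supported on $\{l,l'\}$. Thus $\|g'_\tau\|^2-\|g_\tau\|^2\lesssim n^{-1/2}$. The density changes by a factor $1+o(1)$, and the image of $\mathcal B$ has probability at least $\mathbb P(\mathcal B)/2$.

Take $\theta=\nu u^{0.1}$ with integers $1\le\nu\le u^{-0.01}$. On the image, $|F'_*|\ge n^{-C}/2$ and $\operatorname{dist}(F'-\theta F'_*,\mathbb Z)\le2u^{1/8}$. Since also $|F_*'|\le n^C$, this can hold for only one $\nu$. The images are therefore disjoint, and $\mathbb P(\mathcal B)\le4u^{0.01}$. A union bound finishes the proof. ∎

## Appendix C. Proof details for Theorem 1

Fix $U$ satisfying (A.3). Stop every run in this appendix at $k_*$, or before its first inadmissible direction if that comes earlier. This rule depends only on $U$ and the transcript. By Proposition 8, it suffices to compare the stopped runs.

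We use one fact repeatedly. A transcript determines its directions. Its probability is therefore the probability that these fixed directions receive the prescribed answers.

### C.1 Real and ideal blocks

Work in units of $u$, and put $z_{il}=Z_{il}/u$. Let $s=\lfloor n^{0.49}\rfloor$. For each unordered pair $\{i,l\}$, take an independent fair bit $\chi_{il}$ and an independent uniform variable $\upsilon_{il}$ on $[-\frac12,\frac12]$.

Each $z_{il}$ has standard deviation at least $u^{-1/4}$. Hence the matrices $z$, $z+s\chi$ and $z+s\chi+\upsilon$ have the same law up to $o(1)$ in total variation. We may thus assume that the stored entries are $\lfloor z_{il}\rceil+s\chi_{il}$.

A *block* consists of the entries joining two groups $I$ and $I'$, which may coincide. An *output* is a pair $(t,i)$. The block contributes a partial sum over $I'$ to each output with $i\in I$, and a partial sum over $I$ to each output with $i\in I'$. The first of these is

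$$\text{real: }\sum_{l\in I'}\bigl\lfloor(\lfloor z_{il}\rceil+s\chi_{il})d_{t,l}\bigr\rceil,\qquad \text{ideal: }\Bigl\lfloor\xi+\sum_{l\in I'}(z_{il}+s\chi_{il}+\upsilon_{il})d_{t,l}\Bigr\rceil .$$

Here $\xi$ is a fresh sum of $|I'|-1$ independent uniform variables on $[-\frac12,\frac12]$. A *hybrid* run has some blocks real and the others ideal.

Let $B_\nu$ be the density of a sum of $\nu$ such uniform variables. An ideal partial sum with center $\mu$ and $|I'|=\nu$ has mass function $B_\nu(y-\mu)$. With $\operatorname{sinc}x=\sin x/x$, Poisson summation gives

$$\sum_{y\in\mathbb Z}B_\nu(y-\mu)e^{\mathrm i\theta(y-\mu)}=\sum_{h\in\mathbb Z}e^{2\pi\mathrm ih\mu}\operatorname{sinc}^\nu(\theta/2+\pi h).\tag{C.1}$$

This has two consequences.

- **(I1)** The moments of $y-\mu$ of order less than $\nu$ equal those of $B_\nu$. Indeed, the terms with $h\neq0$ vanish to order $\nu$ at $\theta=0$.
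- **(I2)** A sum of independent ideal partial sums, with $\nu$ entries in total and total center $\mu$, has mass function $B_\nu(y-\mu)+O(e^{-cm})$. Indeed, on $[-\pi,\pi]$ the terms with $h\ne0$ in each factor total $O((2/\pi)^m)$.

### C.2 Equidistribution within a block

Let $P_I$ be the orthogonal projector in $\mathbb R^I$ onto the complement of $\{x_I:x\in\mathcal W\}$. By (A.3), the diagonal entries of $I-P_I$ are $\lesssim1/m$.

For a block, put $G^\perp=P_IG_{I,I'}P_{I'}$. It is independent of $G_{I,I'}-G^\perp$. We call the latter matrix, together with the block's bits, the *coarse data*. Except with probability $e^{-n}$, we have $\|G^\perp\|\le n$. By (Q1), the contribution of $G^\perp$ to each exact partial sum $\sum_lz_{il}d_{t,l}$ is then at most $u^{0.4}$.

The *phases* of the block are the numbers $z_{il}$, $z_{il}d_{t,l}$ and $z_{il}d_{t,i}$ modulo $1$. For $i=l$, the last two count as one.

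**Lemma 10.** *Fix admissible directions and the coarse data. Let $F$ be a function of at most $\kappa$ phases with $|F|\le1$. Suppose $F$ is $O(1)$-Lipschitz on each piece of a partition of the unit cube by $O(1)$ hyperplanes. Then $\mathbb EF$ is within $O(n^{-100})$ of its value for independent uniform phases.*

*Proof.* A nonzero integer combination of these phases, with coefficients at most $H$, has the form $\sum\omega_{il}z_{il}$. At most $\kappa$ of the $\omega_{il}$ are nonzero. By (Q2), one of them has modulus at least $u^{1/8}$.

View $\omega$ as a matrix, symmetrized if $I=I'$. Its sparsity and the bound on the diagonals of $I-P_I$ and $I-P_{I'}$ give $\|P_I\omega P_{I'}\|_F\ge\|\omega\|_F/2$. So the combination is conditionally Gaussian with variance at least $cu^{-1/4}$. The corresponding Fourier coefficient is at most $\exp(-cu^{-1/4})$.

The Erdős–Turán–Koksma inequality bounds the discrepancy on boxes by $C_\kappa$ times the sum of $1/H$ and the moduli of these coefficients. The discrepancy is therefore $O(1/H)$. Approximate $F$ by constants on cubes of side $n^{-101}$ to finish. ∎

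Put $\epsilon(x)=\lfloor x\rceil-x$. A real term differs from $(z_{il}+s\chi_{il})d_{t,l}$ by

$$\epsilon(z_{il})d_{t,l}+\epsilon\bigl(z_{il}d_{t,l}+(\epsilon(z_{il})+s\chi_{il})d_{t,l}\bigr).\tag{C.2}$$

This is a function of two phases. When the phases are independent and uniform, the variables $\epsilon(z_{il})$ and the second summands in (C.2) are all independent and uniform.

### C.3 Replacing one block

Call a mass function $f$ on $\mathbb Z$ *flat* if it has the following two properties.

- Uniformly in $y$, $f(y)=(1+o(1))\varphi(y)+O(n^{-50})$, where $\varphi$ is a normal density with variance in $[n^{0.9}/4,n]$.
- $|\hat f(\theta)|\le n^{-200}$ for $n^{-0.4}\le|\theta|\le\pi$.

We use the local Edgeworth expansion [19]. For a sum of $\nu$ independent fair bits or uniform variables, and any fixed $M$, it expresses the mass function or density as

$$\varphi(y)\Bigl(1+\sum_{1\le j<M}Q_j(x)\nu^{-j}\Bigr)+O(\nu^{-M}),\tag{C.3}$$

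uniformly in $y$. Here $\varphi$ has the same mean and variance as the sum, $x$ is the standardized argument, and the $Q_j$ are polynomials.

By (C.3) and the explicit Fourier transforms, the symmetric binomial law with between $n^{0.9}$ and $n$ trials is flat. So is the law in (I2) when $n/5\le\nu\le n$.

Fix admissible directions, a block and its coarse data. For an output $o$ fed by the block, let $\mu_o$ be the exact partial sum of $(z+s\chi)d$ with $G^\perp$ deleted. Let $E_o$ be the computed partial sum minus $\lfloor\mu_o\rceil$. If $\|G^\perp\|\le n$, then $|E_o|\le m$ in both the real and the ideal case.

**Lemma 11.** *Suppose the $f_o$ are flat and $f_o(y_o)\ge n^{-30}$. Put*

$$\Phi=\prod_o\frac{f_o(y_o-E_o)}{f_o(y_o)} .$$

*Then $1/2\le\Phi\le2$ whenever $\|G^\perp\|\le n$. Moreover, $\mathbb E_{\rm real}\Phi=(1+O(n^{-50}))\,\mathbb E_{\rm ideal}\Phi$.*

*Proof.* For integers $|e|\le n^{0.3}$, flatness gives $f_o(y_o-e)/f_o(y_o)=1+o(1)$. In the Fourier inversion formula, expand $e^{\mathrm i\theta e}$ to degree $2000$. This approximates the ratio within $n^{-150}$ by a polynomial $1+\sum_{j=1}^{2000}\alpha_je^j$. The polynomial is bounded on this range, so $|\alpha_j|\le Cn^{-0.3j}$.

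There are at most $2(m+1)N$ factors, each equal to $1+O(n^{-0.2})$. This proves the first claim.

Multiply the polynomials and discard the terms of total degree above $1000$. The sum of the moduli of all terms stays below $2$ even if every $E_o$ is multiplied by $n^{0.09}$. So the discarded terms total at most $2n^{-90}$.

In the real case, $E_o$ is a sum of at most $m+1$ terms (C.2), a constant of modulus at most $1/2$, and an error of at most $u^{0.4}$. Expand the truncated product in the terms (C.2). The coefficients have moduli summing to at most $2$, and each monomial involves at most $2000$ phases. By Lemma 10, we may treat the phases as independent and uniform. By (I1), this gives the expectation in the ideal case, with $\upsilon_{il}$ in place of $\epsilon(z_{il})$.

Finally, the event $\|G^\perp\|>n$ contributes at most $e^{-n}n^{60(m+1)N}$, which is negligible. ∎

### C.4 Independent noise from the bits

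Split the blocks $\{I_\alpha,I_\beta\}$ into two halves by the parity of $\alpha+\beta$. Each row has at least $n/5$ entries in each half.

The entry $\{i,l\}$ is *pivotal* for the output $(t,i)$ if

$$\bigl\lfloor(\lfloor z_{il}\rceil+s)d_{t,l}\bigr\rceil\ne\bigl\lfloor\lfloor z_{il}\rceil d_{t,l}\bigr\rceil .$$

Since $s|d_{t,l}|<1/2$, its bit then changes that output by $\pm1$. The entry is *private* to that output up to time $t'$ if it is pivotal for no other output up to $t'$.

For $h\in\{1,2\}$, let $\mathcal K_h(t)$ be the following event. For every output up to time $t$, its private entries in half $h$ number at least $n^{0.9}$, and they make up at least half of its pivotal entries in half $h$. This event depends only on $d_0,\dots,d_t$ and on the $z_{il}$ in half $h$.

For fixed directions, the private bits contribute independent binomial variables to the outputs, up to known shifts. On $\mathcal K_h(t)$, their laws $f_o$ are flat. Call these variables *typical* if each takes a value of mass at least $n^{-25}$.

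**Lemma 12.** *Consider any hybrid in which half $h$ is real. With probability at least $1-n^{-8}$, the private sums are typical at every time $t$ at which $\mathcal K_h(t)$ holds.*

*Proof.* Condition on everything except the bits of half $h$. Call an entry *fresh* for $(t,i)$ if it is pivotal there and for no other output up to time $t$. Its bit has had no influence on the run so far.

At that moment, reveal only the sum of the $\nu$ fresh bits, complementing those that act with a negative sign. Reveal an individual bit when its entry becomes pivotal for a second output. This information determines the run.

The unrevealed bits of a fresh set remain exchangeable. We may therefore generate the set as follows. Draw a sequence of $\nu$ fair bits, announce its sum, and assign its terms in order as entries are revealed. At any later time, the private sum is the sum of a final segment of this sequence.

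By Hoeffding's maximal inequality, all final segments are within $\sqrt{5\nu\log n}$ of their means, except with probability $2n^{-10}$. On $\mathcal K_h(t)$, the segment has length at least $\max(\nu/2,n^{0.9})$. By Stirling's formula, its value has mass at least $n^{-25}$. Take a union bound over the at most $nN$ outputs. ∎

Now fix a transcript $y$ and a block outside half $h$. Condition on all variables except the private bits of half $h$ and the block's own $G^\perp$, $\upsilon$ and $\xi$. Let $y_o$ be the value that the private sum at $o$ must take if all $E_o$ vanish.

Call the conditioning *good* if $\mathcal K_h$ holds at the last time of $y$ and $f_o(y_o)\ge n^{-30}$ for all outputs. In that case

$$\mathbb P(y\mid\text{conditioning})=w\cdot\mathbb E\Phi,\qquad w=\prod_{\text{all }o}f_o(y_o),\tag{C.4}$$

and $w$ is the same whether the block is real or ideal. If $\mathcal K_h$ holds, the private sums are typical and $\|G^\perp\|\le n$, then flatness shows that the conditioning is good.

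**Lemma 13.** *With probability $1-o(1)$, the machine run satisfies $\mathcal K_1(t)$ and $\mathcal K_2(t)$ at every step before it stops.*

*Proof.* First fix admissible $d_0,\dots,d_t$, a block and its coarse data. For each output, count the pivotal entries of the block. For each output, also count the entries that are in addition pivotal at a specified time $\tau'$ in a specified one of their two rows. There are at most $2N$ counts of this second kind per output.

For independent uniform phases, the pivot events are independent and have probabilities $s|d_{\tau,l}|$. By (A.3), $\sum_{l\in I'}|d_{\tau,l}|\gtrsim mn^{-1/2}$. So a count of the first kind has mean $\gtrsim mn^{-0.01}$, and a count of the second kind has mean $\lesssim mn^{-0.02}$.

Each summand of a count involves at most three phases. By Lemma 10, the $1000$th moment of a count about the mean just described is $O(m^{500})$. The probability of a deviation larger than $m^{0.6}$ is therefore $O(n^{-10})$. If no count in half $h$ deviates this much, then $\mathcal K_h(t)$ holds.

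Now consider the first time $t$ at which one of the two events fails. Say $\mathcal K_2(t)$ fails; the other case is symmetric. Then $\mathcal K_1(t-1)$ holds, vacuously if $t=0$, and some count in some block of half $2$ deviates.

Apply (C.4) to that block, with $h=1$ and with $y$ the transcript up to time $t-1$. This transcript determines $d_t$. Since $1/2\le\Phi\le2$, the probability of $y$ together with good conditioning, $\|G^\perp\|\le n$ and the given deviation is $O(n^{-10})\,\mathbb P(y)$. Sum over $y$ and over the at most $n^3$ choices of time, block and count. Lemma 12 and the bound $e^{-n}$ for each block cover the excluded cases. ∎

### C.5 Completion

First make the blocks of half $2$ ideal, one at a time. Let $\mathcal K$ be the event that $\mathcal K_1$ holds at the last time of the transcript. For consecutive hybrids $\mathbb P$ and $\mathbb P'$, formula (C.4) and Lemmas 11 and 12 give

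$$\sum_y\bigl(\mathbb P(y,\mathcal K)-\mathbb P'(y,\mathcal K)\bigr)^+\le2n^{-8}.$$

There are at most $n^2$ blocks. By Lemma 13, $\mathcal K$ has probability $1-o(1)$ in the machine run. So the law of the transcript changes by $o(1)$.

Next make the blocks of half $1$ ideal. The argument is the same, with the total contribution of half $2$ to each output in place of the private sum. Given the matrix variables and the past, these contributions are independent and have flat laws. Each takes at most $2n$ values, so it is atypical with probability at most $2n^{-24}$. No counting event is needed.

All blocks are now ideal. Put $z'=z+s\chi+\upsilon$. Given $z'$ and the past, the outputs are independent. By (I2), they have mass functions $B_n(y-\mu)+O(e^{-cm})$, where $\mu=(z'd_t)_i$.

Let $\varphi$ be the normal density with mean $\mu$ and variance $\sigma^2$. For $|y-\mu|\le\sigma\log n$, expansion (C.3) shows that this mass function is

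$$\varphi(y)\bigl(1+O(n^{-1}\log^Cn)\bigr)+O(n^{-50}).$$

The law of $\lfloor\mu+\sigma g\rceil$ has the same form, and both laws have negligible tails. Their Hellinger affinity is thus at least $1-n^{-2}\log^{C'}n$, uniformly in the past.

Uniform lower bounds on conditional affinities multiply. There are at most $nN$ outputs, so the two transcripts have affinity $1-o(1)$. Replacing $z'$ by $z$ gives the Gaussian run and proves Theorem 1. ∎

## Appendix D. Proof details for the delay

### D.1 Proof of Theorem 2

The assertion depends only on $U$ and the transcript. By Theorem 1, we may prove it for the Gaussian run.

Condition on $(U,G)$ with $\|G\|\le n$. Let $\tilde\lambda_j=\lambda_j+O(\delta)$ be the eigenvalues of $Z$. Let $P$ project onto the eigenvectors of $Z$ whose indices satisfy $\lambda_j>\lambda_*$. Its rank is $\lesssim1$. All zeros of $R_k$ are at least $2\lambda_*$, so these indices include $\mathcal D_k$.

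**Step 1: reduction to a linear system.** For a grid value $a\lesssim1$, put

$$w_t(a)=[aq_t]-a(Zd_t+u\sigma g_t).$$

Given the past, its coordinates are independent and bounded by $(1+a)u/2$. Let $\bar w_t(a)$ be its conditional mean. There are at most $4^N$ relevant values of $a$. By Hoeffding's inequality, with probability $1-o(1)$,

$$\|P(w_t(a)-\bar w_t(a))\|\lesssim u\quad\text{for all }t\le N\text{ and all such }a.\tag{D.1}$$

Fix $k$, and fix a sequence of scalars $(a_t,c_t)_{t\le k-2}$ that obeys the bounds of Lemma 4. There are at most $u^{-3k}$ such sequences. Consider the run in which these scalars are prescribed and the same $g_t$ are used.

Put $e_t=[c_td_t]-c_td_t$, with $e_{-1}=0$. Since $c_t$ is prescribed, $e_t$ is known before $g_t$ is drawn. Define

$$\hat r_t=P\Bigl(r_t+e_{t-1}+\sum_{\tau<t}(w_\tau-\bar w_\tau)(a_\tau)\Bigr),\qquad \hat d_0=Pd_0,\qquad \hat d_{t+1}=\hat r_{t+1}+c_t\hat d_t .$$

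Direct substitution gives

$$\hat r_{t+1}=\hat r_t-a_t\bigl(Z\hat d_t+u\sigma(Pg_t+f_t)\bigr),\tag{D.2}$$

where

$$f_t=\frac{P(\bar w_t(a_t)-e_t+e_{t-1})}{a_tu\sigma}+\frac{Z(Pd_t-\hat d_t)}{u\sigma}.$$

The vector $f_t$ is known before $g_t$ is drawn. Since $a_t\ge1/2$, its first term has norm at most $3.5\sqrt n/\sigma<12.2$.

Suppose that the actual run has the prescribed scalars, that $k\le k_*$, and that (D.1) and Lemma 4 hold. Then $Pd_t-\hat d_t\lesssim u$, so $\|f_t\|\le13$. Also $\hat r_t,\hat d_t\lesssim1$ for $t<k$.

We may therefore replace $f_t$ by zero whenever its norm exceeds $13$. The Gaussian change of measure and Cauchy–Schwarz then bound the probability of the event above by $e^{85k}\sqrt{\pi_0}$. Here $\pi_0$ is the probability that the system (D.2) with $f=0$ stays $\lesssim1$ for $t<k$.

**Step 2: counting episodes of growth.** When $f=0$, the eigendirections are independent. In direction $j$, the state $X_t\in\mathbb R^2$ satisfies

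$$X_{t+1}=M_t(\tilde\lambda_j)X_t-a_tu\sigma g_{t,j}(1,1)^T,$$

where the $g_{t,j}$ are independent standard normals.

Divide time greedily into episodes. An episode ends at the first $t$ for which some product $M_{t-1}\cdots M_\tau$ inside it has norm above $u^{-2}$. Let $m_j$ be the number of completed episodes. It depends only on the prescribed scalars and on $\tilde\lambda_j$.

For such a product, $t\ge\tau+2$. Since $M_{\tau+1}(1,0)^T=(1,1)^T$, the noise at steps $\tau$ and $\tau+1$ enters $X_t$ through $M_{t-1}\cdots M_{\tau+1}$ applied to $(1,1)^T$ and $(1,0)^T$. So, given $X_\tau$, some coordinate of $X_t$ has standard deviation $\gtrsim1/u$. The conditional probability that $X_t\lesssim1$ is at most $u^{1/2}$.

Hence $\pi_0\le u^{\sum_jm_j/2}$. The sequences with $\sum_jm_j>16k$ have total probability at most $u^{-3k}e^{85k}u^{4k}$. Summing over $k$ shows that, with probability $1-o(1)$, we have $\sum_jm_j\le16k$ for every $k\le k_*$.

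**Step 3: the polynomial.** Within an episode, complete or not, all partial products are $\lesssim u^{-2}$. By the variation-of-constants formula, this stays true when $\tilde\lambda_j$ is replaced by any complex $x$ with $|x-\tilde\lambda_j|\le u^3$. Thus $R_k=R_{k-1}-a_{k-1}x\Pi_{k-1}$ has modulus at most $u^{-3(m_j+1)}$ on that disc. Averaging $\log|R_k|$ over its boundary gives

$$\prod_i\frac{\max(|\tilde\lambda_j-\theta_i|,u^3)}{\theta_i}\le u^{-3(m_j+1)}.$$

Let $\nu_j$ be the number of zeros within $\varrho$ of $\lambda_j$. In passing to $R_k^\sharp(\lambda_j)$, each of their factors grows by at most $u^{-3}$. The other factors together change by $1+o(1)$. Therefore

$$R_k^\sharp(\lambda_j)\le2u^{-3(m_j+1+\nu_j)}.$$

The gap assumption gives $|\mathcal D_k|\le\sum_j\nu_j\le k$. Summing logarithms proves the theorem. ∎

### D.2 Proof of Theorem 3

Constants now depend on $p$. The vector $\hat z=U^Tz$ is standard Gaussian and independent of $U$. With probability $1-o(1)$, the vector $\hat b=\Lambda\hat z$ satisfies (H) with $K=p+2$, and $\|\hat b\|\ge2/N$.

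By Chebyshev's inequality, we may also assume that the averages of $\hat z_j^2$ and of $|\log\hat z_j^2|$ over $j\le2^i$ are bounded by a constant whenever $2^i\ge\sqrt L$. Condition on such a $\hat z$. By Lemma 4, $\|x_k-z\|_A^2=\|r_k\|^2_{A^{-1}}+O(\delta)$.

**Lower bound.** Let $1\le k\le\min(k_*,n^{\eta_p})$ and $M=\lceil Lk^{\max(2/p,1)}\rceil$. Take independent uniform variables $\xi$ on $[0,1]$ and $\xi'$ on $[1,2]$, and put

$$S=\xi^2+\xi'/k^2,\qquad \mathbf j=\lceil MS^{1/p}\rceil .$$

Expectations in this step refer only to $\xi$ and $\xi'$. The density of $S$ is at most $Cs^{-1/2}$, and $L\le Mk^{-2/p}\le\mathbf j\le3M$. Hence

$$\omega_j:=\mathbb P(\mathbf j=j)\le\frac Cj\Bigl(\frac jM\Bigr)^{p/2},\qquad \max_j\omega_j\le\frac C{kL}.\tag{D.3}$$

For every real $t$, we have $\mathbb E\log|t-\xi^2|\ge-2$. This is clear for $t\le0$. For $t=a^2$, the expectation equals $\int_{-1}^1\log|x-a|\,dx$, which is smallest at $a=0$. Also,

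$$\mathbb E\log S\le-2+\int_0^\infty\log\Bigl(1+\frac2{k^2x^2}\Bigr)dx=-2+\frac{\sqrt2\,\pi}k .$$

So the function $\psi_t(s)=\log(\max(|t-s|,u)/s)$ satisfies $\mathbb E\psi_t(S)\ge-C/k$.

The total variation of $\psi_t$ on $[k^{-2},3^p]$ is at most $CL$. Replacing $S$ by $(\mathbf j/M)^p$ therefore changes this expectation by at most $CL\max_j\omega_j\le C/k$.

For a zero $\theta$ of $R_k$, take $t=M^{-p}/\theta$. Its factor in $R_k^\sharp(\lambda_j)$ is at least $\max(|1-\lambda_j/\theta|,\varrho/2)$. On the range of $\mathbf j$, this is at least $\exp\psi_t((j/M)^p)$. Summing over the $k$ zeros gives

$$\mathbb E\log R_k^\sharp(\lambda_{\mathbf j})\ge-C .$$

By Theorem 2 and (D.3), the indices in $\mathcal D_k$ contribute at most $C$ to this expectation. Their total probability is at most $C/L\le1/2$. For the other indices, Lemma 5 applies, and so

$$\mathbb E\Bigl[\log\frac{(U_{\mathbf j}^Tr_k)^2}{\lambda_{\mathbf j}^2\hat z_{\mathbf j}^2}\ \Big|\ \mathbf j\notin\mathcal D_k\Bigr]\ge-C .$$

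By (D.3), $\lambda_j/\omega_j\ge cM^{1-p}$. Summing (D.3) over dyadic ranges gives $\mathbb E|\log\hat z_{\mathbf j}^2|\le C$. Jensen's inequality now yields

$$\sum_{j\le3M}\frac{(U_j^Tr_k)^2}{\lambda_j}\ \ge\ \frac12\,\mathbb E\Bigl[\frac{(U_{\mathbf j}^Tr_k)^2}{\lambda_{\mathbf j}\omega_{\mathbf j}}\ \Big|\ \mathbf j\notin\mathcal D_k\Bigr]\ \ge\ cM^{1-p}.$$

This is the claimed lower bound. It also gives $\|r_k\|^2\ge cM^{1-2p}>N^{-2}$ when $\eta_p<\eta$ is small enough. The run therefore cannot stop at any $k\le n^{\eta_p}$, so $k_*>n^{\eta_p}$.

**Upper bound.** Let $d=\lfloor k/4\rfloor$ and $J=\lfloor c'L\rfloor\le d$, where $c'>0$ is small. With $\mathrm T_d$ the Chebyshev polynomial, put

$$F(x)=\frac{\lambda_J\bigl(1-\mathrm T_d(1-x/\lambda_J)\bigr)}{d^2x},\qquad P(x)=F(x)\prod_{j<J}\Bigl(1-\frac x{\lambda_j}\Bigr)^{n_j},$$

where $n_j=\lceil(d/J)(1+\log(J/j))\rceil$. Then $P(0)=1$. Since $\sum_jn_j\le3d$, the degree of $P$ is at most $k$.

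Suppose $|x-\lambda_i|\le u^{0.7}$. If $i\ge J$, then

$$|P(x)|\le|F(x)|\le\min\bigl(1,\,2\lambda_J/(d^2x)\bigr).$$

If $i<J$, the factor with $j=i$ is at most $u^{n_i/2}$. The logarithm of the modulus of the remaining product is at most $Cd(1+\log(J/i))$. For small $c'$, it follows that $|P(x)|\le e^{-d}$.

Put $M'=Jd^{2/p}$. Lemma 6 and summation over dyadic ranges give

$$\|r_k\|^2_{A^{-1}}\le CLe^{-2d}+C\sum_{j\ge J}j^{-p}\hat z_j^2\min\bigl(1,(j/M')^{2p}\bigr)+O(\delta)\le C(M')^{1-p}.$$

**Exact arithmetic.** The eigenvalues of $[Z]$, and the components of $[b]$ along its eigenvectors, are within $O(\delta)$ of $\lambda_j$ and $\hat b_j$. As in [12], take $J=d$ and multiply $F$ by one linear factor for each of the $J-1$ largest eigenvalues of $[Z]$. These components then vanish. The optimality of exact CG and the last estimate, now with $M'=d^{1+2/p}$, give the final bound of Theorem 3. ∎
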